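\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{How many averages does an efficient mean estimator need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The median of means and its efficient modifications see a sample of size $N$ only through a collection of averages. We find, up to an absolute factor, how many averages are needed to approach the optimal sub-Gaussian constant $\sqrt2$ uniformly over distributions with finite, unknown variance. For fixed small $\eps$, at confidence $1-2e^{-t}$ with $t\to\infty$ and $N/t\to\infty$, order $t\log^2(1/\eps)$ averages are necessary and sufficient for the constant $\sqrt2+\eps$. The lower bound covers every estimator based on non-adaptive linear measurements. The upper bound uses disjoint blocks of geometrically growing sizes, with an estimator that is not computationally efficient. In contrast, an estimator based on a partition into equal blocks needs at least order $t/\sqrt\eps$ of them.
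\end{abstract}

\section{Introduction.}

Suppose that $X=(X_1,\ldots,X_N)$ is an i.i.d.\ sample from a distribution with mean $\mu$ and finite variance $\sigma^2$. Given $t>0$, we look for estimators $\wh\mu$ such that
\begin{equation}
\label{eq:goal}
\PP\left(|\wh\mu-\mu|>\gamma\,\sigma\sqrt{t/N}\right)\le 2e^{-t}
\quad\text{for every distribution with finite variance.}
\end{equation}
Gaussian data rule out any constant $\gamma<\sqrt2$ when $t$ is large \citep{Cat}. The median of means (MOM) estimator \citep{NY,JVV,AMS} satisfies \eqref{eq:goal} with a larger constant, and it needs only $O(t)$ averages of the data. Averages can be accumulated in one pass, updated, and added across machines, which is one reason for the wide use of MOM as a subroutine.

The constant $\sqrt2+o(1)$ was obtained by \citet{Cat} and \citet{DLLO} given information on the variance or the kurtosis, and by \citet{LV} with no such information; see \citet{vPZ} for a recent account. \citet{M22} showed that, for sufficiently regular distributions, it is also attained by the median of the averages over all subsets of a given size. Our starting point is the subsequent paper of \citet{M23}, where a much smaller family of averages is shown to be enough. The estimator there is a function of $T$ means of equal ``building blocks'' with $T/t\to\infty$, and its constant tends to $\sqrt2$ for each fixed distribution with more than two moments. Applying the estimator of \citet{LV} to such block means gives the same conclusion uniformly.

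These results do not say how far the number of averages can be reduced. In particular, they leave open whether $O(t)$ well-chosen averages can give the constant $\sqrt2$. We prove that they cannot, and we determine the trade-off. As $t$ and $N/t$ grow with $T/t$ fixed and large, the best constant available from $T$ non-adaptive linear measurements is
\[
\sqrt2+\exp\left(-\Theta\big(\sqrt{T/t}\big)\right).
\]
For a partition into equal blocks the excess over $\sqrt2$ is at least of order $(t/T)^2$, however the block means are processed. Unequal blocks therefore improve the dependence of $T$ on the excess from polynomial to polylogarithmic.

Several ingredients have precedents. Building an estimator from tests between pairs of distributions is classical \citep{DL}, and our goodness-of-fit statistic is a version of the one in \citet{Hoe}. Geometric ranges of sampling rates are standard in sketching \citep{IW}, as is telescoping over levels in Monte Carlo methods \citep{Gil}. \citet{LV} explain the role of a third-order correction to the sample mean. Sparse signals hidden in Gaussian noise underlie the sketching lower bounds of \citet{PW} and \citet{ANPW}.

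\subsection{Notation.}

The letters $c,C$ denote positive absolute constants whose values may change, and $C_a$ may depend on a parameter $a$. We write $\mu(P)$ and $\sigma(P)$ for the mean and standard deviation of a law $P$, and $P^{*n}$ for its convolution power. The Kullback--Leibler divergence, mutual information and quadratic Wasserstein distance are denoted $\KL$, $I$ and $W_2$.

\section{Main results.}

A \emph{scheme with $T$ measurements} consists of a real $T\times N$ matrix $A$, possibly random but independent of $X$, and an estimator that is a function of $(A,AX)$. This includes medians of means over disjoint, overlapping or random subsets, and randomly weighted versions such as that of \citet{Ore}. For $\rho>0$, let $\gamma(\rho)$ be the infimum of the numbers $\gamma$ with the following property: whenever $t$ and $N/t$ are large enough, some scheme with $T\le\rho t$ measurements satisfies \eqref{eq:goal}. The function $\gamma(\rho)$ is nonincreasing.

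\begin{theorem}
\label{th:main}
There exist absolute constants $c_1,c_2,\rho_0>0$ such that
\begin{enumerate}
\item[(a)] $e^{-c_1\sqrt\rho}\le\gamma(\rho)-\sqrt2\le e^{-c_2\sqrt\rho}$ for all $\rho\ge\rho_0$;
\item[(b)] $\frac16e^{1/(100\rho)}\le\gamma(\rho)\le2\sqrt\rho\,e^{1/\rho}$ for all $0<\rho\le1$.
\end{enumerate}
Both upper bounds are attained with unweighted averages over fixed disjoint blocks. Both lower bounds remain true if $\sigma$ is known.
\end{theorem}

Define $\gamma_{\mathrm{eq}}(\rho)$ in the same way, allowing only estimators that are functions of the means of $T\le\rho t$ disjoint blocks of size $\lfloor N/T\rfloor$.

\begin{theorem}
\label{th:equal}
For all $\rho\ge1$, $\gamma_{\mathrm{eq}}(\rho)\ge\sqrt2+c\rho^{-2}$.
\end{theorem}

\begin{remark}\hfill
\begin{enumerate}
\item[(a)] By part (b) of Theorem \ref{th:main}, no scheme with $o(t)$ measurements is sub-Gaussian with any constant. For small $\rho$, the classical MOM gives the right order of $\log\gamma(\rho)$.
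\item[(b)] Informally, the two logarithms in $t\log^2(1/\eps)$ have different origins. The sample mean must be corrected for the skewness caused by outliers on about $\log(1/\eps)$ dyadic scales. On each scale, a rare outlier is visible only if it exceeds the standard deviation of its block sum by a factor $\sqrt{\log(1/\eps)}$, and this multiplies the number of blocks by $\log(1/\eps)$.
\item[(c)] The thresholds for $t$ and $N/t$ depend on $\rho$. The estimator \eqref{eq:est} below involves an optimization over distributions, and we give no efficient algorithm for it. The lower bounds do not cover adaptively chosen measurements.
\end{enumerate}
\end{remark}

We now describe the scheme behind part (a). Let $\beta$ be a small absolute constant and $J$ a large integer, and set
\[
\tau=2^{-J}\beta/J,\qquad b_j=2^j\tau\quad(0\le j\le J),\qquad B=\sum_{j=0}^Jb_j\in[b_J,2b_J].
\]
As in \citet{M23}, we first form means of building blocks of $m$ observations. For each $j=0,\ldots,J$ we then record $k$ sums $S_{j,1},\ldots,S_{j,k}$, each made of $2^j$ of these means, with no building block used twice. This gives $T=k(J+1)$ measurements, and we take $m=\lfloor N\tau/(kB)\rfloor$.

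Let $\mathcal F_V$ be the class of continuous functions on $\R$ whose supremum norm and total variation are at most $V$. The main step is the following testing inequality.

\begin{theorem}
\label{th:test}
There exist absolute constants $\beta,c_0,J_0>0$, and for each $J\ge J_0$ a number $V$, with the following property. Let $P_0,P_1$ be laws such that $\mu(P_1)-\mu(P_0)>\sqrt\tau\,(\sigma(P_0)+\sigma(P_1))$, and let $S_j$ have the law $P_i^{*2^j}$ under $\E_i$. Then there are $s_0,s_1>0$ with $s_0+s_1=2$, and functions $f_0,\ldots,f_J$ with $f_j/s_0,\,f_j/s_1\in\mathcal F_V$, such that
\begin{equation}
\label{eq:test}
\sum_{j=0}^J\Big(s_0\log\E_0e^{f_j(S_j)/s_0}+s_1\log\E_1e^{-f_j(S_j)/s_1}\Big)\le-B\big(1-e^{-c_0J}\big).
\end{equation}
\end{theorem}

Theorem \ref{th:test} is proved in section \ref{sec:test}, and the lower bounds are proved in sections \ref{sec:lower}--\ref{sec:few}.

\begin{proof}[Proof of the upper bounds in Theorem \ref{th:main}]
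For (b), use MOM with $T=\lfloor\rho t\rfloor$ blocks. By Chebyshev's inequality and the union bound, its error exceeds $u\sigma/\sqrt{\lfloor N/T\rfloor}$ with probability at most $(2/u)^T$. Take $u=2e^{t/T}$.

For (a), let $\delta=e^{-c_0J}<1/3$ and $k=\lceil2(1+3\delta)t/B\rceil$. Since $B\ge\beta/J$, we have $T\le CJ^2t$. For a candidate law $P$ of $X_1$ with finite variance, define
\[
\Lambda(P)=\sup_{f_0,\ldots,f_J\in\mathcal F_V}\ \sum_{j=0}^J\sum_{l=1}^k\Big(f_j(S_{j,l})-\log\E_Pe^{f_j(S_{j,1})}\Big).
\]
With $r=\sqrt{\tau/m}$, the estimator is
\begin{equation}
\label{eq:est}
\wh\mu=\sup\big\{\mu(P)-r\sigma(P):\ \Lambda(P)\le(1+\delta)t\big\},
\end{equation}
or $0$ if this set is empty.\footnote{$\Lambda$ is jointly lower semicontinuous in the data and in $P$ for the weak topology, so $\wh\mu$ is universally measurable.}

Let $P$ be the true law and let $\alpha>0$. Bounded monotone functions have finite $L_1$ bracketing numbers, uniformly in the underlying law \citep[Theorem 2.7.5]{vdVW}. Hence for each $j$ there are at most $M=M(V,\alpha)$ functions, bounded by $V$, such that every $f\in\mathcal F_V$ lies below one of them, say $u$, with $\E_P(u-f)(S_{j,1})\le\alpha$. Then $\log\E_Pe^u\le\log\E_Pe^f+e^{2V}\alpha$. Choose $\alpha=\alpha(J)$ so that $Te^{2V}\alpha\le\delta t/2$. Markov's inequality and the union bound give
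\[
\PP\big(\Lambda(P)>(1+\delta)t\big)\le M^{J+1}e^{-t-\delta t/2}\le e^{-t}
\]
for large $t$.

On the complementary event, $\wh\mu\ge\mu-r\sigma$. Suppose that $\wh\mu>\mu+r\sigma$. Then some $P'$ satisfies $\Lambda(P')\le(1+\delta)t$ and $\mu(P')-\mu(P)>r(\sigma(P)+\sigma(P'))$. Theorem \ref{th:test} applies to the laws of a building block mean under $P$ and $P'$. Use $f_j/s_0$ in $\Lambda(P)$ and $-f_j/s_1$ in $\Lambda(P')$. The terms that depend on the data cancel, and
\[
2(1+\delta)t\ge s_0\Lambda(P)+s_1\Lambda(P')\ge kB(1-\delta)\ge2(1+3\delta)(1-\delta)t,
\]
which is false. Thus $|\wh\mu-\mu|\le r\sigma$. Finally, $r^2\le2(1+4\delta)t/N$ when $t$ and $N/t$ are large. Taking $J=\lfloor c\sqrt\rho\rfloor$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{th:test}.}
\label{sec:test}

The class $\mathcal F_V$ is invariant under affine changes of the argument. We may therefore assume that, for some $\eta\in[-1,1]$,
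\[
\mu(P_0)=-\tau,\quad\mu(P_1)=\tau,\quad\sigma(P_0)\le(1+\eta)\sqrt\tau,\quad\sigma(P_1)\le(1-\eta)\sqrt\tau.
\]
We will choose small constants $a$, $\eta_0$, $\beta$ and a large constant $J_0$, in this order.

\subsection{The case $|\eta|\ge\eta_0$.}

Here one function serves on all levels. For $p_0,p_1\ge0$ put
\[
\Psi=s_0p_0+s_1p_1-2p_0^{s_0/2}p_1^{s_1/2}.
\]
We claim that for each $\eta\ne0$ there are positive $s_0,s_1,A_0,A_1$ with $s_0+s_1=2$ such that
\begin{equation}
\label{eq:strict}
A_0(1+\eta)^2+A_1(1-\eta)^2<1
\quad\text{and}\quad
\frac{(p_0-p_1)^2}{4\Psi}<A_0p_0+A_1p_1\ \text{ whenever }p_0+p_1=1.
\end{equation}
The ratio is extended by continuity to $p_0=p_1$, and it is jointly continuous in $(s_0,p_0)$.

For $0<|\eta|<1$, start from $s_0=s_1=1$, $A_0=\frac1{2(1+\eta)}$ and $A_1=\frac1{2(1-\eta)}$. The first relation is then an equality. The ratio equals $(\sqrt{p_0}+\sqrt{p_1})^2/4$, so by the Cauchy--Schwarz inequality the second relation holds except for equality at $\sqrt{p_0/p_1}=\frac{1+\eta}{1-\eta}$. Near that point, the derivative of $\Psi$ in $s_0$ is $p_0-p_1-\sqrt{p_0p_1}\log(p_0/p_1)$, which has the sign of $\eta$. Moving $s_0$ slightly in that direction makes the second relation strict everywhere, after which $A_0$ and $A_1$ can be decreased. For $\eta=1$, take $s_0=3/2$, so that the ratio is $1/6$ at $p_1=0$; then $A_0=1/5$ and a large $A_1$ work. The case $\eta=-1$ is symmetric. This proves the claim.

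Let $e_0(y)=1+(y+A_0y^2)/s_0$ and $e_1(y)=1+(-y+A_1y^2)/s_1$. The second relation in \eqref{eq:strict} is a discriminant condition. It shows that $e_0,e_1>0$ and that
\[
s_0p_0e_0(y)+s_1p_1e_1(y)\ge2p_0^{s_0/2}p_1^{s_1/2}\qquad\text{for all }y\in\R,\ p_0,p_1\ge0.
\]
With $p_i=1/e_i(y)$ this gives $-s_1\log e_1\le s_0\log e_0$. Let $f(y)$ be the point nearest to $0$ between these two bounds. Then $f$ is Lipschitz with compact support. For $f_j=f$, the $j$-th term of \eqref{eq:test} is at most
\[
\E_0(S_j+A_0S_j^2)+\E_1(-S_j+A_1S_j^2)\le b_j\big(-2+A_0(1+\eta)^2+A_1(1-\eta)^2+(A_0+A_1)b_j\big).
\]
By compactness, finitely many choices of $(s_0,A_0,A_1)$ cover all $|\eta|\ge\eta_0$ with a uniform margin in the first relation of \eqref{eq:strict}. For small $\beta$ the last expression is thus at most $-b_j$, and \eqref{eq:test} follows.

From now on $|\eta|<\eta_0$, and we set $s_0=1+\eta/3$ and $s_1=1-\eta/3$.

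\subsection{A single building block.}

Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Write $\chi_x(y)=\chi(y/x)$, and let
\[
\omega(y)=\min(y^2,y^4),\qquad\kappa=\tau^{-1}\int\omega\,d(P_0+P_1).
\]
Let $\psi_*$ be the function of \citet{CG}: it is continuous, equals $y-y^3/6$ on $[-\sqrt2,\sqrt2]$, and is constant on either side of this interval. On the interval, the derivative of $\log(1+y+y^2/2)-\psi_*(y)$ is $(y^3/2+y^4/4)/(1+y+y^2/2)$. The derivative has the sign of $y$ both there and outside. Together with the behavior at $0$ and at infinity, this shows that
\begin{equation}
\label{eq:CG}
e^{\psi_*(y)}\le1+y+y^2/2-c\,\omega(y).
\end{equation}
We need a function that is linear near the origin, so that it can be evaluated approximately from block sums. With $\zeta=7\eta/18$, define
\[
\psi(y)=\psi_*(y)+\frac{y^3}6\chi_a(y),\qquad G(y)=\Big(\frac{y^3}6+\zeta y^2\Big)\chi_a(y),\qquad A(\eta)=\frac12-\frac59\eta+\frac7{12}\eta^2.
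\]
Note that $\psi(y)=y$ for $|y|\le a$.

\begin{lemma}
\label{lem:point}
If $a$ is small and $\eta_0$ is small in terms of $a$, then for all $y$
\begin{align*}
s_0\big(e^{\psi(y)/s_0}-1\big)-G(y)e^{\psi(y)/s_0}&\le y+A(\eta)y^2-c\,\omega(y),\\
s_1\big(e^{-\psi(y)/s_1}-1\big)+G(y)e^{-\psi(y)/s_1}&\le-y+A(-\eta)y^2-c\,\omega(y),
\end{align*}
where $c>0$ does not depend on $a$.
\end{lemma}

\begin{proof}
The substitution $(y,\eta)\mapsto(-y,-\eta)$ turns the first inequality into the second. For $|y|\le a$, Taylor expansion shows that $y+A(\eta)y^2$ exceeds the left side of the first inequality by
\[
y^2\Big(\frac{19}{36}\eta^2+\frac12\eta y+\frac18y^2+O\big((|\eta|+|y|)^3\big)\Big).
\]
The quadratic form equals $\eta^2/36+(y+2\eta)^2/8$ and is positive definite, which settles this range.

If $\eta=0$, then $\psi=\psi_*+G$ and $e^\psi(1-G)\le e^{\psi_*}$, so the inequality follows from \eqref{eq:CG}. Passing to $\eta\ne0$ changes both sides by at most $C|\eta|y^2$. For $|y|\ge a$ this is at most $C\eta_0a^{-2}\omega(y)$, which is absorbed when $\eta_0$ is small.
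\end{proof}

Introduce the tilted probability measures
\[
dR_0=Z_0^{-1}e^{\psi/s_0}\,dP_0,\qquad dR_1=Z_1^{-1}e^{-\psi/s_1}\,dP_1.
\]
Since $|\psi(y)|\le C\min(1,|y|)$ and $|\psi(y)-y|\le Cy^2$, we have $Z_i=1+O(\tau)$ and $R_i\le CP_i$, and the first two moments of $R_i$ are $O(\tau)$. For a bounded function $u$, put
\[
D_ju=b_j^{-1}\int u\,d\big(R_0^{*2^j}-R_1^{*2^j}\big),\qquad M_j=\tfrac12\big(R_0^{*2^j}+R_1^{*2^j}\big).
\]
Integrate the two inequalities of Lemma \ref{lem:point} against $P_0$ and $P_1$, respectively. Since $A(\eta)(1+\eta)^2+A(-\eta)(1-\eta)^2=1-\eta^2/18+O(\eta^4)$, we obtain
\begin{equation}
\label{eq:single}
\tau^{-1}\big(s_0\log Z_0+s_1\log Z_1\big)\le-1-c(\eta^2+\kappa)+D_0G+C\tau.
\end{equation}
The term $D_0G$ is the price of making $\psi$ linear near $0$ and of allowing unequal variances. We will cancel it using all the levels together, at a cost smaller than $c(\eta^2+\kappa)$ up to an exponentially small error.

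\subsection{Two estimates for block sums.}

\begin{lemma}
\label{lem:tail}
Let $S$ be a sum of $n$ independent copies of $Y$, where $|\E S|=O(\sqrt b)$ and $n\E Y^2=O(b)$. For $x\ge C\sqrt b$,
\[
\E\big[S^2;\,|S|>x\big]\le Cn\,\E\min\big(Y^2,Y^6/x^4\big)+Cb\,e^{-cx^2/b},
\]
where the constants depend only on those in the assumptions.
\end{lemma}

\begin{proof}
The Fuk--Nagaev inequality \citep[Corollary 1.8]{Nag} states that independent centered variables $\xi_i$ satisfy
\[
\PP\Big(\big|\textstyle\sum\xi_i\big|>u\Big)\le Cu^{-6}\sum\E\xi_i^6+2\exp\Big(-cu^2\big/\sum\E\xi_i^2\Big).
\]
For $u\ge x$, replace by zero the summands of $S$ that exceed $u$ in absolute value. The mean of the new sum is at most $O(\sqrt b+b/u)\le u/2$ in absolute value. Hence $\PP(|S|>u)\le Cn\E\min(1,Y^6/u^6)+2e^{-cu^2/b}$. Substitute this into $x^2\PP(|S|>x)+\int_x^\infty2u\,\PP(|S|>u)\,du$.
\end{proof}

\begin{lemma}
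\label{lem:add}
Let $S_j=Y_1+\ldots+Y_n$ with $n=2^j$, where the $Y_l$ are i.i.d.\ with law $P_0$ or $P_1$. If $\beta$ is small in terms of $a$, then
\[
\E\Big|\psi(S_j)-\sum_l\psi(Y_l)\Big|\le C_ab_j\big(\beta^{1/10}\kappa+e^{-cJ}\big).
\]
\end{lemma}

\begin{proof}
We may replace $\psi$ by $\phi(y)=\psi(y)-y$, which is $C$-Lipschitz and vanishes on $[-a,a]$. Write $b=b_j$ and $\theta=b^{1/10}\le a$. Call $Y_l$ large if $|Y_l|>\theta$, and let $S'$ be the sum of the other terms. Considering separately the cases of no, one, and several large terms, we get
\[
\Big|\phi(S_j)-\sum_l\phi(Y_l)\Big|\le|\phi(S')|+C\sum_l1\{|Y_l|>\theta\}\Big(|S'|+\sum_{i\ne l}|Y_i|1\{|Y_i|>\theta\}\Big).
\]
Given that $Y_l$ is large, the last bracket has expectation at most $C(\sqrt b+b/\theta)\le C\sqrt b$. Also $n\PP(|Y_1|>\theta)\le b\kappa/\theta^4$. So the sum over $l$ has expectation at most $Cb^{11/10}\kappa$. Lemma \ref{lem:tail}, applied to $S'$ with $x=a$, gives $\E|\phi(S')|\le C_ab(\theta^2\kappa+e^{-ca^2/b})$. It remains to use $b\le\beta/J\le a^2/J$.
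\end{proof}

\subsection{Distributing the correction over the levels.}

\begin{lemma}
\label{lem:multi}
If $a$ is small, $\beta$ is small in terms of $a$, and $J$ is large, then there are continuous functions $g_0,\ldots,g_J$, bounded by $1$ and of total variation at most $C2^J$, such that
\[
\Big|BD_0G+\sum_jb_jD_jg_j\Big|\le CBe^{-cJ},\qquad
\sum_j\int g_j^2\,dM_j\le B\,(Ca^2+C_a\beta)\big(\eta^2+\kappa+e^{-cJ}\big).
\]
\end{lemma}

\begin{proof}
Let $\mathsf M_ju(z)=\int u(z+s)\,M_j(ds)$. Factoring a difference of convolution squares gives
\begin{equation}
\label{eq:factor}
D_{j+1}u=D_j\mathsf M_ju.
\end{equation}
Set $x_j=\sqrt{Jb_j}$, so that $x_{j+1}=\sqrt2x_j$ and $x_J=\sqrt\beta\le a$, and let
\[
v_j=b_j^{-1}\int_{|s|>0.4x_j}s^2\,M_j(ds)\le C.
\]
If $x$ runs over a geometric sequence in $(0,1]$ with ratio at least $\sqrt2$, then $\sum_x\min(x^2y^2,y^6/x^2)\le C\omega(y)$. Apply Lemma \ref{lem:tail} first on each level with $x=0.4x_j$, and then on level $J$ with $x=x_J,2x_J,4x_J,\ldots$ This yields
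\begin{equation}
\label{eq:sums}
\sum_jx_j^2v_j\le C(\kappa+e^{-cJ}),\qquad\int_{x_J<|s|\le2a}s^4\,M_J(ds)\le Cb_J(\kappa+e^{-cJ}).
\end{equation}

Define polynomials $p_j,q_j$ vanishing at $0$ by $p_0(z)=z^3/6$, $q_0(z)=z^2$, and
\[
\mathsf M_jp_{j+1}'=p_j',\qquad\mathsf M_jq_{j+1}'=q_j'.
\]
These recursions involve only the first two moments of $M_j$, which are $O(b_j)$. Therefore $p_j(z)=z^3/6+O(b_j)z^2+O(b_j)z$ and $q_j(z)=z^2+O(b_j)z$. Put
\[
u_j=(p_j+\zeta q_j)\chi_a,\qquad w_j=p_j\chi_{x_j},
\]
and, for $j<J$, put $\tilde u_j=u_j-\mathsf M_ju_{j+1}$ and $\tilde w_j=w_j-\mathsf M_jw_{j+1}$. Finally, let
\[
h_j=\big(\tilde u_j-\tilde u_j(0)\big)-\big(\tilde w_j-\tilde w_j(0)\big)\quad(j<J),\qquad h_J=u_J-w_J,\qquad g_j=-\frac B{b_j}h_j.
\]
Since $u_0=G$ and $D_j$ annihilates constants, \eqref{eq:factor} gives the telescoping identity $\sum_jD_jh_j=D_0G-D_0w_0$. As $|w_0(z)|\le x_0z^2$, we have $|D_0w_0|\le Cx_0\le C2^{-J/2}$. This proves the first inequality.

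Let $j<J$. We have $|\tilde w_j|\le Cx_j^3$ everywhere. For $|z|\le x_j$, the definition of $p_{j+1}$ gives
\[
\tilde w_j'(z)=\int\big(p_{j+1}'-w_{j+1}'\big)(z+s)\,M_j(ds).
\]
The integrand vanishes for $|s|\le0.4x_j$ and is $O(s^2)$ otherwise, so $|\tilde w_j'(z)|\le Cb_jv_j$. Since $M_j(|z|>x_j)\le b_jv_j/x_j^2$, it follows that
\[
\int\big(\tilde w_j-\tilde w_j(0)\big)^2dM_j\le Cb_j^3v_j^2+Cx_j^4b_jv_j\le Cx_j^4b_jv_j.
\]
Next, $|u_j-u_{j+1}|\le Cb_j$, and the first two derivatives of $u_{j+1}$ are bounded by $C$. Hence $|\tilde u_j|\le Cb_j$ everywhere. The argument just used gives $|\tilde u_j'(z)|\le C_ab_jv_j$ for $|z|\le a/2$, and so
\[
\int\big(\tilde u_j-\tilde u_j(0)\big)^2dM_j\le C_ab_j^3v_j\le C_ax_j^4b_jv_j.
\]
Using $x_j^2=Jb_j$, $BJ\le2\beta$ and \eqref{eq:sums}, we find
\[
\sum_{j<J}\int g_j^2\,dM_j\le C_aB^2J\sum_jx_j^2v_j\le C_a\beta B(\kappa+e^{-cJ}).
\]

On the top level, $|h_J(z)|\le Caz^2\,1\{x_J<|z|\le2a\}+Ca|\eta z|\,1\{|z|\le2a\}$. By \eqref{eq:sums},
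\[
\int g_J^2\,dM_J\le Ca^2B(\eta^2+\kappa+e^{-cJ}),
\]
and the second inequality follows.

The supremum bounds above give $|g_j|\le CB(1+Jx_j)\le C\beta$ for $j<J$, and $|g_J|\le Ca^2$. The functions $u_j,w_j$ have total variation at most $C$, and $\mathsf M_j$ does not increase it. Since $B/b_j\le2^{J+1}$, the proof is complete.
\end{proof}

\subsection{Completion of the proof.}

Take $f_j=\psi+g_j$. These functions are bounded by $C$, so
\[
\E_0e^{f_j(S_j)/s_0}\le Z_0^{2^j}\int e^{g_j/s_0}\,dR_0^{*2^j}+C\,\E_0\Big|\psi(S_j)-\sum_l\psi(Y_l)\Big|,
\]
and the first term on the right is at least $c$. The same holds for $\E_1e^{-f_j(S_j)/s_1}$. By Lemma \ref{lem:add} and $|g_j|\le1$, the $j$-th term of \eqref{eq:test} is at most
\[
2^j\big(s_0\log Z_0+s_1\log Z_1\big)+b_jD_jg_j+C\int g_j^2\,dM_j+C_ab_j\big(\beta^{1/10}\kappa+e^{-cJ}\big).
\]
Sum over $j$, and apply \eqref{eq:single} and Lemma \ref{lem:multi}. The term $BD_0G$ cancels, and the left side of \eqref{eq:test} is at most
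\[
B\Big(-1-\big(c-Ca^2-C_a\beta^{1/10}\big)(\eta^2+\kappa)+C_ae^{-cJ}\Big).
\]
Choose $a$ with $Ca^2\le c/2$, then $\eta_0$ as in Lemma \ref{lem:point}, and then $\beta$ small enough for the preceding steps and for $C_a\beta^{1/10}\le c/2$. This gives \eqref{eq:test} for a suitable $c_0$ and all large $J$. \qed

\section{Proof of the lower bound in Theorem \ref{th:main}(a).}
\label{sec:lower}

The next lemma reduces the problem to finding a skewed law that the measurements can hardly distinguish from its mirror image.

\begin{lemma}
\label{lem:tilt}
Let $Q$ be a centered law such that $H(\lambda)=\log\int e^{\lambda y}Q(dy)$ is finite on $\R$ and $NH''(0)\le10t$. Let $\check Q$ be its reflection about $0$. Let $\mathcal D$ be the Kullback--Leibler divergence between the laws of $(A,AX,\sum X_i)$ under $Q$ and under $\check Q$. If the scheme satisfies \eqref{eq:goal} and $NH'(-1)^2>\gamma^2tH''(-1)$, then
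\[
NH(-1)+2\mathcal D\ge t-10\sqrt t-3.
\]
\end{lemma}

\begin{proof}
The law $dP=e^{-y-H(-1)}dQ$ has mean $H'(-1)<0$ and variance $H''(-1)$. Its reflection $\check P$ has the same variance. The estimator fails under $P$ if $\wh\mu\ge0$, and under $\check P$ if $\wh\mu<0$. Let $E_+$ and $E_-$ be the intersections of these two events with $\{|\sum X_i|\le10\sqrt t\}$.

By Chebyshev's inequality, $Q(E_+)+Q(E_-)\ge0.9$. Either $Q(E_+)\ge0.4$, or $Q(E_-)\ge1/2$, in which case the data processing inequality gives $\check Q(E_-)\ge e^{-2\mathcal D}/4$. Changing measure, we get
\[
2e^{-t}\ge\max\big(P(E_+),\check P(E_-)\big)\ge\tfrac14\exp\big(-NH(-1)-10\sqrt t-2\mathcal D\big).\qedhere
\]
\end{proof}

We will also use the inequality
\begin{equation}
\label{eq:smooth}
\KL(U+sZ\,\|\,U'+sZ)\le W_2^2(U,U')/(2s^2),
\end{equation}
where $Z$ is an independent standard Gaussian vector. It follows by coupling $U$ and $U'$ and using the joint convexity of $\KL$. The next lemma shows that rare jumps of moderate size almost disappear in Gaussian noise.

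\begin{lemma}
\label{lem:hide}
Let $L\ge1$, and let $a_i\in\R^d$ satisfy $\sum a_ia_i^\top\preceq I_d$. Let $\xi_i$ be independent and centered, with variance $w\le3e^{-12L^2}$ and $|\xi_i|\,\|a_i\|\le L$. Put $U=\sum\xi_ia_i$. Then
\[
\KL\big(U+\sqrt2Z\,\big\|\,{-U}+\sqrt2Z\big)\le Ce^{-L^2}wd.
\]
\end{lemma}

\begin{proof}
Discard the zero vectors $a_i$. Let $Y=U+Z$ and $U_i=\xi_i\|a_i\|$. We first show that
\begin{equation}
\label{eq:info}
I(\xi_i;Y)\ge\tfrac12\big(1-Ce^{-L^2}\big)\E U_i^2.
\end{equation}
The coordinate of $Y$ along $a_i$ is $Y_i=U_i+V_i+Z_i$. Its three terms are independent and centered, $Z_i$ is standard normal, and $\E(U_i+V_i)^2\le w$. Let $[y]$ denote $y$ clipped to $[-4L,4L]$, and let $f(u,y)=u[y]-u^2/2$. The variational formula for $\KL$ gives
\[
I(\xi_i;Y)\ge\E f(U_i,Y_i)-\big(\E e^{f(U_i',Y_i)}-1\big),
\]
where $U_i'$ is an independent copy of $U_i$. On $[-L,L]$, the function $u\mapsto\E[u+V_i+Z_i]$, with the brackets denoting clipping, has derivative at least $1-2e^{-2L^2}-w$. Hence $\E f(U_i,Y_i)\ge(\frac12-2e^{-2L^2}-w)\E U_i^2$.

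For $|u|\le L$, let $r_u(y)=e^{uy}-1-uy$. The function $r_u([y])$ is at most $r_u(y)$, and it is Lipschitz with constant $4Le^{4L^2}u^2$. Comparing $Y_i$ with $Z_i$, we get
\[
\E e^{f(u,Y_i)}\le1+ue^{-u^2/2}\,\E\big([Y_i]\big)+4Le^{4L^2}\sqrt w\,u^2.
\]
Moreover, $|\E([Y_i])|\le\sqrt w$, and $|\E U_ie^{-U_i^2/2}|=|\E U_i(e^{-U_i^2/2}-1)|\le\E U_i^2$. This proves \eqref{eq:info}.

Let $Y_*$ be the centered Gaussian vector with the same covariance $\Sigma\preceq2I_d$ as $Y$. Independence of the $\xi_i$ implies $I(\xi;Y)\ge\sum_iI(\xi_i;Y)$. Also $\log\det\Sigma\le\sum_i\E U_i^2\le wd$. Thus
\[
\KL(Y\|Y_*)=\tfrac12\log\det\Sigma-I(\xi;Y)\le Ce^{-L^2}wd.
\]
The inequality of \citet{Tal} states that $W_2^2(Y,Y_*)\le2\|\Sigma\|\KL(Y\|Y_*)$. Since $Y_*$ is symmetric, $W_2(Y,-Y)\le2W_2(Y,Y_*)$. Now apply \eqref{eq:smooth}.
\end{proof}

Fix $\rho\ge1$ and a scheme with $T\le\rho t$ that satisfies \eqref{eq:goal}, with $t$ and $N/t$ large. Append the row $(1,\ldots,1)$ to $A$ and pass to an orthonormal basis of the row space. The measurements are then functions of $\sum X_ia_i$, where $a_i\in\R^d$, $d\le T+1$ and $\sum a_ia_i^\top=I_d$. In particular, $\sum\|a_i\|^2=d$.

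\emph{Choice of the scale.} Let $L^4=C_0\rho$ for a large absolute constant $C_0$. For $x=2^{-j}$ with integer $j\in[L^2/4,L^2/2]$, let
\[
\mathcal I_x=\Big\{i:\ \|a_i\|^2>\frac{L^2t}{16Nx^2}\Big\}.
\]
Summing a geometric series for each $i$ gives $\sum_x\frac t{Nx^2}|\mathcal I_x|\le Cd/L^2$. Hence one of these values $x$ satisfies
\begin{equation}
\label{eq:scale}
\frac tN\,\E|\mathcal I_x|\le\frac{C\rho t\,x^2}{L^4}=\frac C{C_0}\,tx^2,
\end{equation}
where the expectation is over $A$. Fix this $x$, and note that $2^{-L^2}\le x^2\le2^{-L^2/2}$.

\emph{The distribution.} Let $v=e^{-12L^2}$, $\theta=3x$ and $\pi=\tau v/x^2$, where $\tau$ is now a new parameter fixed below. Let $Q$ be the law of
\begin{equation}
\label{eq:Q}
\sqrt\tau\,Z+x(\epsilon-\pi\theta),\qquad\PP(\epsilon=\pm1)=\frac{\pi(1\pm\theta)}2,\quad\PP(\epsilon=0)=1-\pi,
\end{equation}
with $Z$ standard normal and independent of $\epsilon$. As $\tau\to0$, the function $H/\tau$ and its derivatives converge to
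\begin{equation}
\label{eq:H0}
H_0(\lambda)=\frac{\lambda^2}2+\frac v{x^2}\big(\cosh\lambda x-1+\theta(\sinh\lambda x-\lambda x)\big)
\end{equation}
and its derivatives. Up to errors $O(vx^4)$,
\[
2H_0(-1)=1+v-\tfrac{11}{12}vx^2,\qquad-H_0'(-1)=1+v-\tfrac43vx^2,\qquad H_0''(-1)=1+v-\tfrac52vx^2.
\]
Therefore
\[
\frac{H_0'(-1)^2}{H_0''(-1)H_0(-1)}=2\Big(1+\frac{3vx^2}{4(1+v)}+O(vx^4)\Big).
\]
Define $\tau$ by $N\tau H_0(-1)=t(1-vx^2/3)$, so that $t/N\le\tau\le3t/N$. For large $C_0$ and large $N/t$,
\begin{equation}
\label{eq:gain}
NH(-1)\le t\Big(1-\frac{vx^2}4\Big),\qquad\frac{NH'(-1)^2}{H''(-1)}>2t\Big(1+\frac{vx^2}4\Big).
\end{equation}

\emph{The divergence.} Condition on $A$, and write $\sum X_ia_i$ as a sum of two independent vectors. The first contains the jump terms with $i\in\mathcal I_x$ and Gaussian noise of covariance $\frac\tau3I_d$. Reflection reverses the signs of $\epsilon_i$ and of the centering term. Revealing these $\epsilon_i$ therefore bounds the divergence for the first vector by
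\[
|\mathcal I_x|\Big(\pi\theta\log\frac{1+\theta}{1-\theta}+\frac{(2x\pi\theta)^2}{2\tau/3}\Big)\le Cv\tau|\mathcal I_x|.
\]
The second vector contains the remaining jump terms and noise of covariance $\frac{2\tau}3I_d$. After division by $\sqrt{\tau/3}$ it meets the conditions of Lemma \ref{lem:hide}: the jumps have variance at most $3v$, and $2x\sqrt{3/\tau}\,\|a_i\|\le L$ for $i\notin\mathcal I_x$. Adding the two bounds, averaging over $A$ and using \eqref{eq:scale}, we get
\[
\mathcal D\le Cv\big(\tau\E|\mathcal I_x|+e^{-L^2}\rho t\big)\le\frac C{C_0}\,tvx^2\big(1+L^4(2/e)^{L^2}\big)\le\frac{tvx^2}{10}
\]
when $C_0$ is large.

If $\gamma^2\le2(1+vx^2/4)$, this bound and \eqref{eq:gain} contradict Lemma \ref{lem:tilt} for large $t$. Hence $\gamma(\rho)^2\ge2+\frac12e^{-13L^2}$, where $L^2=\sqrt{C_0\rho}$. The two laws used in Lemma \ref{lem:tilt} have the same variance, so knowledge of $\sigma$ does not help. \qed

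\section{Proof of Theorem \ref{th:equal}.}

After discarding unused observations, we may assume that $N=nT$, where $n$ is the block size. Use the law \eqref{eq:Q} with $v=\theta=1$, $\pi=\tau/x^2$ and $x=c_*\rho^{-2}$, where $c_*$ is a small absolute constant. By \eqref{eq:H0}, $H_0(\lambda)=\lambda^2+x\lambda^3/6+O(x^2)$, and
\[
\frac{H_0'(-1)^2}{H_0''(-1)H_0(-1)}=2\Big(1+\frac x6+O(x^2)\Big).
\]
Define $\tau$ by $N\tau H_0(-1)=t(1-x/20)$. For large $N/t$,
\[
NH(-1)\le t(1-x/25),\qquad NH'(-1)^2>2t(1+x/10)H''(-1).
\]

By \citet{Rio}, a sum of i.i.d.\ centered variables $\xi_i$ is within squared $W_2$ distance $C\E\xi_1^4/\E\xi_1^2$ of the centered normal law with the same variance. For the sum of the jump terms in one block, this is at most $Cx^2$. By \eqref{eq:smooth}, the laws of a block sum under $Q$ and $\check Q$ have divergence at most $Cx^2/(n\tau)$. Consequently,
\[
\mathcal D\le\frac{CT^2x^2}{N\tau}\le C\rho^2x^2t\le\frac{xt}{100}
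\]
for small $c_*$. For large $t$, Lemma \ref{lem:tilt} forces $\gamma^2>2(1+x/10)$. \qed

\section{Proof of the lower bound in Theorem \ref{th:main}(b).}
\label{sec:few}

Suppose that \eqref{eq:goal} holds; by part (a) we may take $\gamma\ge1$. Adding measurements if necessary, assume that $T=\lfloor\rho t\rfloor$ and that we observe $\sum X_ia_i$, where $\sum a_ia_i^\top=I_T$. Let $M=3\gamma$ and $\lambda=M^6N/T$, and consider
\[
X_i=\mu+\sqrt{1+\lambda n_i}\,Z_i,\qquad\mu=\pm\tfrac32\gamma\sqrt{t/N},
\]
where the $Z_i$ are standard normal, the $n_i$ are Poisson with mean $1/\lambda$, and all are independent. Then $\sigma^2=2$, so an estimate with the wrong sign is a failure.

Given $A$ and the $n_i$, the observation is Gaussian with mean $\mu\sum a_i$ and covariance $\Sigma=I_T+\lambda\sum n_ia_ia_i^\top$. Put
\[
z=\Sigma^{-1}\sum a_i,\qquad\varphi=\sum\langle a_i,z\rangle\le N.
\]
Every test for the sign of $\mu$ has conditional average error at least $\Phi(-|\mu|\sqrt\varphi)$, where $\Phi$ is the standard normal distribution function. We claim that, for every $A$,
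\begin{equation}
\label{eq:blind}
\PP\big(\varphi<N/M^2\big)\ge(2M)^{-64T}.
\end{equation}

Start from $n_i\equiv0$ and add points one at a time, updating $\Sigma$, $z$ and $\varphi$. While $\varphi\ge N/M^2$, call an index $i$ useful if
\[
\langle a_i,z\rangle\ge\frac1{2M^2}\qquad\text{and}\qquad\|a_i\|^2\le\frac{8M^2T}N.
\]
We have $\sum\langle a_i,z\rangle^2=\|z\|^2\le\varphi$. By the Cauchy--Schwarz inequality, at least $\varphi/4$ indices satisfy $\langle a_i,z\rangle\ge\varphi/(2N)$. Since $\sum\|a_i\|^2=T$, at least $N/(8M^2)$ indices are useful.

Adding a point at a useful index multiplies $\det\Sigma$ by $q=1+\lambda a_i^\top\Sigma^{-1}a_i$. By the Sherman--Morrison formula, it decreases $\varphi$ by
\[
\lambda\langle a_i,z\rangle^2/q\ge M^2N/(4Tq).
\]
Suppose that $8T$ consecutive useful steps were possible. The total decrease is at most $N$, so the harmonic mean of the factors $q$ would be at least $2M^2$. This would give $\det\Sigma\ge(2M^2)^{8T}$. On the other hand, $\det\Sigma\le(\operatorname{tr}\Sigma/T)^T\le(1+64M^8)^T$, a contradiction. So $\varphi$ falls below $N/M^2$ within $8T$ useful steps, and further points cannot increase it.

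The total $\sum n_i$ is Poisson with mean $T/M^6$, and it equals $8T$ with probability at least $e^{-T}(8M^6)^{-8T}$. Given this, the points are independent and uniform on $\{1,\ldots,N\}$. With probability at least $(8M^2)^{-8T}$, each of them is useful until $\varphi<N/M^2$. This proves \eqref{eq:blind}.

On the event in \eqref{eq:blind}, $|\mu|\sqrt\varphi\le\sqrt t/2$. For large $t$ we conclude that
\[
2e^{-t}\ge(6\gamma)^{-64T}\,\Phi(-\sqrt t/2)\ge2(6\gamma)^{-64\rho t}e^{-t/4},
\]
and so $6\gamma\ge e^{3/(256\rho)}\ge e^{1/(100\rho)}$. \qed

\end{document}
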